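# Revisiting the Lower Bound for BFloat16 Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zamirai, Zhang, Aberger and De Sa states that nearest rounding freezes stochastic gradient descent (SGD) in a ball around the optimum, which limits how close the weights can get. We ask: *how little is needed to prove this?* The theorem as printed is false: both of its claims fail on a one-dimensional quadratic in BFloat16. We give a short argument, with no case analysis of the trajectory, that proves two versions of it. For true nearest rounding, the statement holds once $\alpha L$, the learning rate times the Lipschitz constant, is replaced by $2\alpha L$. For the idealized update that the original proof analyzes, the printed constants hold unchanged. In BFloat16 the corrected bounds are optimal within a factor of $256/255$ when $\alpha L<1/2$, and no positive lower bound exists when $1/2\le\alpha L\le1$.

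## 1 Introduction

Storing model weights in low precision saves memory, but an update that is small compared with the weight can be rounded away [1, 2]. Zamirai et al. [3] identified this as the accuracy bottleneck of training with only 16-bit floating-point units. Their Theorem 1 quantifies the effect for models that fit the data and have Lipschitz continuous gradients.

Their proof has two stages. The first finds a ball in which all updates are canceled. The second splits on whether the weights start in this ball, splits again on whether they ever enter it, and then examines the first entry.

We instead consider any step that changes the weights. Such a step is no shorter than a gap between floating-point numbers, and no longer than twice the intended update. These two facts place both of its endpoints away from the optimum, which gives both claims at once.

*We do not prove the printed constants for true nearest rounding, because they are incorrect. We prove the statement with the factor of two that it needs.* The paper is organized as follows.

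- In Section 2, we state the original theorem and give a counterexample.
- In Section 3, we present the corrected theorem and recover the printed constants for the idealized update. The complete proof is in Appendix A.1.
- In Section 4, we show that the correction is necessary and essentially tight.

Appendix A.2 also gives a short proof of the companion convergence theorem of [3], exactly as stated there.

## 2 Preliminary

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. At iteration $t$, SGD selects a sample $\sigma(t)$ and forms the update $h_t=\alpha\nabla f_{\sigma(t)}(w_t)$, where $\alpha>0$. The assumptions are those of [3].

- **A1.** All sample losses have a common minimizer $w^*$, so $\nabla f_i(w^*)=0$.
- **A2.** Each $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm, where $L>0$.

Write $r_t=\|w_t-w^*\|$ and $m=\min_j|w_j^*|$. The assumptions give
$$\|h_t\|\le\alpha L\,r_t. \tag{1}$$

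**Nearest Rounding.** Consider a binary format with $p\ge2$ significant bits, and let $\epsilon=2^{-p}$. As in [3], we ignore overflow and underflow. A representable $u$ with $2^e\le|u|<2^{e+1}$ is at distance $\epsilon2^{e+1}$ from its neighbors. The one exception is $|u|=2^e$, where the neighbor toward zero is at distance $\epsilon2^e$.

Thus adjacent numbers satisfy $\epsilon|u|\le|u-v|\le2\epsilon|u|$, which is the definition of $\epsilon$ in [3]. Moreover, all distinct representable $u,v$ satisfy
$$\epsilon|u|\le|u-v|,\qquad\text{with equality only if $|u|$ is a power of two.} \tag{2}$$
BFloat16 has $\epsilon=1/256$, and $254,255,256,258$ are consecutive representable numbers.

Let $Q$ round each coordinate to the nearest representable number, with the standard rule that ties go to even. Other formats and tie rules are covered at the end of Appendix A.1. SGD with nearest rounding starts from a representable $w_0$ and sets $w_{t+1}=Q(w_t-h_t)$.

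**The Original Theorem.** For $\lambda>0$, define
$$R(\lambda)=\frac{\epsilon}{\lambda+\epsilon}\cdot m,$$
and consider the following two claims, for all $t\ge0$:
$$r_t\le R(\lambda)\quad\Longrightarrow\quad w_{t+1}=w_t, \tag{a}$$
$$r_t\ge\min\big((1-\lambda)R(\lambda),\ r_0\big). \tag{b}$$
Theorem 1 of [3] asserts both for nearest rounding with $\lambda=\alpha L$, assuming $\alpha\le1/L$ for (b).

**Motivating Observations.** In BFloat16, take
$$f(w)=\tfrac12(w-256)^2,\qquad L=1,\qquad\alpha=\tfrac34,\qquad w_0=255.$$
Here $r_0=1$ and $R(\alpha L)=256/193>1$. Claim (a) predicts that the update is canceled, and claim (b) predicts $r_1\ge64/193$. In fact,
$$w_1=Q(255.75)=256=w^*.$$

Both claims fail. No other convention for $\epsilon$ rescues (b), since its right side is positive for every $\epsilon>0$. The failure is also not an $\epsilon^2$ effect. With $w^*=2^p$ and $w_0=2^p-1$ in precision $p$, the predicted distance is at least about $\epsilon m/3$, while the true distance is zero.

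## 3 Two Inequalities Are Enough

### 3.1 Understanding the Missing Factor of Two

The proof in [3] departs from nearest rounding in two places. First, it treats $|h_{t,j}|\le\epsilon|w_{t,j}|$ as sufficient for cancellation, although half of a gap can be as small as $\epsilon|w_{t,j}|/2$. Second, it omits $Q$ from the step that enters the ball, although rounding can double the length of a step.

That proof therefore concerns a different update rule. We call a rule **idealized** if it has these two properties:

- **I1.** If $|h_{t,j}|\le\epsilon|w_{t,j}|$ for every $j$, then $w_{t+1}=w_t$.
- **I2.** Every step satisfies $\|w_{t+1}-w_t\|\le\|h_t\|$.

This includes the rule implicit in [3], which drops updates below the threshold and applies the others exactly.

### 3.2 The Corrected Lower Bound

**Rounding the Weight Updates.** One argument handles both kinds of update.

**Theorem 1.** *Assume A1 and A2. For every $\alpha>0$ and every sequence of samples, claims (a) and (b) hold*

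1. *with $\lambda=2\alpha L$ for nearest rounding;*
2. *with $\lambda=\alpha L$ for every idealized rule.*

*In particular, nearest rounding cancels the whole update whenever*
$$\|w_t-w^*\|\le\frac{\epsilon}{2\alpha L+\epsilon}\cdot\min_j|w_j^*|,$$
*and its iterates satisfy*
$$\|w_t-w^*\|\ge\min\left(\frac{\epsilon(1-2\alpha L)}{2\alpha L+\epsilon}\cdot\min_j|w_j^*|,\ \|w_0-w^*\|\right).$$

The proof is in Appendix A.1. It uses the loss only through (1), so it also covers minibatches and any schedule of learning rates in $(0,\alpha]$.

For $\alpha L<1/2$, the qualitative conclusions of [3] survive. The floor $(1-\lambda)R(\lambda)$ is proportional to $m$, and it rises as either the precision or the learning rate falls.

**Rounding the Forward and Backward Passes.** Zamirai et al. contrast their lower bound with an upper bound for least squares, in which only activations and gradients are rounded. That result needs no correction, and we prove it as Theorem 2 in Appendix A.2. It gives linear convergence to $w^*$ whenever $4\epsilon L<\mu$, where $\mu$ is the least eigenvalue of the data covariance.

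## 4 Worked Examples in BFloat16

**Setup.** All examples use the single loss $f(w)=\frac L2(w-w^*)^2$ and start at $w_0=255$. Put $\lambda=2\alpha L$ and, unless stated otherwise, $w^*=255+1/\lambda$. Then $h_0=-1/2$, so $w_1=Q(255.5)=256$. Consequently
$$r_0=\frac1\lambda,\qquad r_1=|1-\lambda|\,r_0,$$
$$R(\alpha L)=\frac{255\lambda+1}{128\lambda+1}\,r_0>r_0,\qquad R(2\alpha L)=\frac{255\lambda+1}{256\lambda+1}\,r_0>\frac{255}{256}\,r_0. \tag{3}$$

**The Printed Constants Also Fail for Small Steps.** The weight moves although $r_0<R(\alpha L)$, so the printed claim (a) fails for every $\alpha>0$. If $\alpha L\le1/2$, the printed claim (b) would imply $r_1\ge(1-\alpha L)r_0$, whereas $r_1=(1-2\alpha L)r_0$. Both violations are strict, so they persist if $w^*$ is increased slightly to remove the tie.

**The Corrected Constants Are Tight.** Let $\alpha L<1/2$. By (3), the weight moves from a distance below $\frac{256}{255}R(\lambda)$. It lands at a distance below both $r_0$ and $\frac{256}{255}(1-\lambda)R(\lambda)$. Hence neither the radius nor the floor for nearest rounding in Theorem 1 can be enlarged by a factor of $256/255$.

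For instance, $\alpha L=1/8$ gives $w^*=259$, and the step goes from distance $4$ to distance $3$:

| Bound | Cancellation radius | Lower bound on $r_1$ |
|---|---|---|
| As printed in [3] | $7.848$ | $4$ |
| Theorem 1 | $3.985$ | $2.988$ |

**Large Steps Have No Floor.** Let $1/2\le\alpha L\le1$ and take $w^*=256$. Then $w_1=Q(255+\alpha L)=w^*$. So A1 and A2 imply no positive lower bound in this range, and the printed claim (b) fails for every $\alpha L\in(0,1)$.

## 5 Related Work

The closest work is that of Zamirai et al. [3]. The setting, the form of the bounds, estimate (1), and the two triangle inequalities in Step 2 of our proof are theirs. Our contributions are the treatment of both claims through a single moving step, the accounting for the rounding of that step, and the counterexamples and tightness results. We know of no other proof of their Theorem 1 and no earlier correction of it.

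That an update smaller than half a gap is lost is standard. Xia et al. [4] give stagnation conditions for gradient descent in these terms. The same threshold appears in recent work on optimizer states [5] and on exporting weights to BFloat16 [6]. For stochastic rounding on fixed-point grids, Li et al. [7] prove upper bounds on the error, and Kim and Park [8] prove lower bounds on hitting times.

We use two classical facts about floating-point arithmetic and reprove both. The rounding error in a sum is no larger than the term added to a representable number; see Shewchuk [9]. The relative error of nearest rounding is at most $\epsilon/(1+\epsilon)$; see Knuth [10] and Jeannerod and Rump [11]. In Appendix A.2, the split into an exact SGD step and a perturbation follows [3].

## 6 Conclusion

The lower bound for nearest rounding follows from bounding the length of one moving step from above and below. This proves the constants of Zamirai et al. for the update their proof models. For actual nearest rounding, it proves their statement with $2\alpha L$ in place of $\alpha L$, and one-dimensional quadratics show that this change is necessary.

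## A Theory Proof

### A.1 Proof of Theorem 1

*Proof.* Consider a step from $w$ to $w'\ne w$ with update $h$. Let $r$ and $r'$ be the distances of $w$ and $w'$ from $w^*$.

**Step 1: the two inequalities.** We claim that
$$\|w'-w\|\le\lambda r\qquad\text{and}\qquad\epsilon|w_j|<\lambda r\ \text{ for some }j. \tag{4}$$
For an idealized rule, these follow at once from I2, I1 and (1).

For nearest rounding, $w'_j$ is at least as close to $w_j-h_j$ as the representable number $w_j$ is. Hence $|w'_j-w_j|\le2|h_j|$ for every $j$, and (1) gives the first inequality. In a coordinate that changes, (2) gives
$$\epsilon|w_j|\le|w'_j-w_j|\le2|h_j|\le\lambda r. \tag{5}$$
Equality throughout would mean that $|w_j|$ is a power of two and that $w_j$ lost a tie, which rounding to even forbids. This proves (4).

**Step 2: both endpoints are far from the optimum.** By the triangle inequality and (4),
$$\epsilon m\le\epsilon|w_j|+\epsilon r<(\lambda+\epsilon)r,\qquad r'\ge r-\|w'-w\|\ge(1-\lambda)r.$$
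The first inequality says $r>R(\lambda)$, which is (a).

For (b) we may assume $\lambda\le1$, since it is trivial otherwise. The second inequality then gives $r'\ge(1-\lambda)R(\lambda)$. Every iterate equals either $w_0$ or the endpoint of a moving step, so (b) follows. ∎

**Remark on other formats and tie rules.** Suppose we know only that distinct representable numbers satisfy $\epsilon|u|\le|u-v|$, and ties are broken arbitrarily. The same proof with weak inequalities gives (b), and gives (a) for $r<R(\lambda)$.

Claim (a) also holds on the boundary. A move at $r=R(\lambda)$ forces equality in (5) and in $m\le|w_j|+r$, so $w_j\ne0$ and $r>0$. By symmetry take $w_j>0$. Then $w^*=w+re_j$, where $e_j$ is the $j$-th unit vector. Since $\epsilon|w'_j|\le|w'_j-w_j|=\epsilon w_j$, the coordinate decreases. Thus $h_j=\alpha Lr$, and the sampled loss has $\partial_jf_i(w)=Lr$. By A2, $\partial_jf_i(w+se_j)\ge L(r-s)>0$ for $0\le s<r$. Hence $f_i(w^*)>f_i(w)$, contradicting A1.

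### A.2 Proof of Theorem 2

For least squares, $f_i(w)=\frac12(x_i^Tw-y_i)^2$. As in [3], the assumptions read $y_i=x_i^Tw^*$ and $\|x_i\|^2\le L$. Since $Q\circ Q=Q$, rounding the forward and backward passes produces the gradient
$$\hat g_i(w)=Q\big(Q(x_i^Tw-y_i)\,x_i\big).$$

**Theorem 2** (Zamirai et al. [3]). *Let $w_{t+1}=w_t-\alpha\hat g_{\sigma(t)}(w_t)$, with independent uniform samples and $\alpha\le1/L$. Let $\mu>0$ be the least eigenvalue of $\frac1n\sum_ix_ix_i^T$. Then*
$$\mathbf E\big[r_t^2\big]\le\exp\left(-\alpha\mu t\left(1-\frac{4\epsilon L}{\mu}\right)\right)r_0^2.$$

*Proof.* For $z>0$, let $u$ be the largest representable number not exceeding $z$. The error $\delta=|Q(z)-z|$ is at most $z-u$, and also at most half the gap above $u$. Hence $\delta\le\epsilon u\le\epsilon(z-\delta)$. By symmetry, every rounding has relative error at most $\theta=\epsilon/(1+\epsilon)$.

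Each coordinate of $\hat g_i$ involves two roundings, and
$$(1+\theta)^2-1=\frac{2\epsilon+3\epsilon^2}{(1+\epsilon)^2}\le2\epsilon.$$
Therefore $\|\hat g_i(w_t)-\nabla f_i(w_t)\|\le2\epsilon Lr_t$.

Put $v=w_t-w^*$. Since $\alpha\|x_i\|^2\le1$, the exact step satisfies
$$\|v-\alpha x_ix_i^Tv\|^2=\|v\|^2-\alpha\big(2-\alpha\|x_i\|^2\big)(x_i^Tv)^2\le\|v\|^2-\alpha(x_i^Tv)^2.$$
The average of the right side over $i$ is at most $(1-\alpha\mu)r_t^2$. With $N_t=(\mathbf E[r_t^2])^{1/2}$, Minkowski's inequality now gives
$$N_{t+1}\le\big(\sqrt{1-\alpha\mu}+2\alpha\epsilon L\big)N_t\le\big(1-\tfrac12\alpha\mu+2\alpha\epsilon L\big)N_t\le e^{-\alpha(\mu-4\epsilon L)/2}N_t.$$
Iterating and squaring proves the theorem, with no terms of order $\epsilon^2$ discarded. ∎
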